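\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bfi}{\mathbf{i}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cost}{\mathrm{cost}}

\title{Sample Compression by Retraining:\\ Tight Bounds for Black-Box Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To certify an existing learning algorithm with a sample compression bound, one wraps it in a meta-algorithm, such as Pick-To-Learn or boosting, that retrains it on a few selected datapoints. We determine how many datapoints the best wrapper needs, independently of the size of the dataset. If the learner returns the simplest predictor that fits its data, in a class of VC dimension $d$, the answer is $d^2$ up to logarithmic factors. A weighted vote of models retrained on subsets of $O(d^2\log^6 d)$ datapoints always fits the whole dataset, and $\Omega(d^2/\log^2 d)$ datapoints can be necessary, whatever the selection and aggregation rules. The upper bound holds for real-valued unbounded losses. To our knowledge, the best previous bound for wrappers was exponential in $d$. We also show that the exponential bound is optimal, up to a factor $O(d)$, when the learner may return an arbitrary fitting predictor.
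\end{abstract}

\section{INTRODUCTION}

A predictor that can be rebuilt from a few of its training points generalizes \citep{lw86}. \citet{bazinet} turned this principle into risk certificates for real-valued and unbounded losses, and computed them for neural networks and random forests. Such models do not come with a compression set. One is produced by Pick-To-Learn (P2L) \citep{p2l}, which repeatedly retains the worst-fitted datapoint and retrains the model. The certificate worsens with the number of retained points, and \citet{bazinet} leave open whether a different selection rule would do better. We ask how well the \emph{best} selection rule can do.

This is the black-box form of the sample compression conjecture, which asserts that every class of VC dimension $d$ can be compressed to $O(d)$ datapoints \citep{fw95}. Two general schemes use the learner as a black box. Boosting retains $O(d\log n)$ of the $n$ datapoints \citep{freund}, and the scheme of \citet{my16} retains $O(d\,2^d)$. Recently, \citet{cai} obtained the size $O(d^2\log^2d)$, which was then reduced to $O(d^2)$ \citep[see the account of][]{hs26}. However, the reconstruction of \citet{cai} needs a predictor for every realizable \emph{relabeling} of the retained points. It asks for models that are wrong on prescribed datapoints, and training on subsets of the data does not provide such models.

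Several lower bounds are known for other kinds of restricted schemes. Reconstructing a single member of the class takes size $2^{\Theta(d)}$ \citep{chernikov,hs26}, and stable schemes can also require exponential size \citep[see][Section 1.2]{hs26}. These results do not apply to votes over retrained models, which need be neither members of the class nor stable.

We settle the black-box question for \emph{regularized} learners, which return the simplest fitting predictor for a fixed notion of simplicity. Retraining on subsets of $O(d^2\log^6d)$ datapoints always suffices, and no wrapper can guarantee fewer than $\Omega(d^2/\log^2d)$. In particular, the linear conjecture is false for wrappers. Without regularization, the optimal size lies between $2^d-1$ and $O(d\,2^d)$. Thus, the way a learner chooses among the predictors that fit its data can change the size of the best compression set exponentially.

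We do not resolve the conjecture for unrestricted reconstruction functions, nor do we improve the bound $O(d^2)$ in that setting. Our results are worst-case statements about the size of the compression set, and we make no claim about running time.

Section~\ref{sec:background} defines wrappers and regularized learners. Section~\ref{sec:main} states the upper bound, Theorem~\ref{thm:main}, derives a certificate for unbounded losses, and gives the matching lower bounds. Complete proofs are in Appendix~\ref{app:proofs}.

\section{BACKGROUND AND NOTATION}\label{sec:background}

A dataset $S$ is a set of $n$ datapoints $z=(x,y)$. We are given a family $\cH$ of predictors, a loss $\ell(h(x),y)\in\R$ and a tolerance $t\in\R$. A predictor \emph{fits} $z$ if $\ell(h(x),y)\le t$, and \emph{violates} $z$ otherwise. A dataset is \emph{realizable} if some $h\in\cH$ fits all of its points.

Throughout, $d\ge1$ is an upper bound on the VC dimension of the family of sets
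\[
\{z: h\text{ violates }z\},\qquad h\in\cH.
\]
For binary classification with the zero-one loss and $t=0$, this is the VC dimension of $\cH$. In general, it is at most the pseudo-dimension of the loss class. In asymptotic bounds, $\log u$ stands for $\log\max(u,2)$.

A \emph{learner} $A$ maps every realizable dataset $U$ to a predictor $A(U)\in\cH$ that fits $U$. It is \emph{regularized} if there is a total order $\prec$ on $\cH$ such that $A(U)$ is always the first predictor that fits $U$.

\begin{example}
Let $\Omega:\cH\to\R$ be any penalty, and let $A(U)$ minimize $\Omega(h)$ subject to $\ell(h(x),y)\le t$ for all $(x,y)\in U$. If ties are broken by a fixed order and the minimum is attained, then $A$ is regularized. This covers the hard-margin SVM, minimum-norm interpolation and minimum description length. No convexity is required.
\end{example}

\subsection{Sample compression theory}

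A sample-compressed predictor has the form $\cR(S_\bfi,\sigma)$. Here $S_\bfi\subseteq S$ is the compression set, listed in the order of its indices $\bfi$, the message $\sigma$ is a binary string, and the reconstruction function $\cR$ is fixed before the data is seen. We write $\cL_\cD$ for the expected loss under the distribution $\cD$, and $\widehat\cL_{S_{\bfi^c}}$ for the average loss on $S\setminus S_\bfi$.

\begin{theorem}[\citealp{bazinet}]\label{thm:bazinet}
Suppose that the loss of every reconstructed predictor is $\varsigma^2$-sub-Gaussian under $\cD$. Fix $\kappa>0$, $\delta\in(0,1]$ and a distribution $P_M$ on messages, and let $\zeta(m)=6/(\pi^2(m+1)^2)$. With probability at least $1-\delta$ over $S\sim\cD^n$, every $h=\cR(S_\bfi,\sigma)$ satisfies
\[
\cL_\cD(h)\le\widehat\cL_{S_{\bfi^c}}(h)+\frac{\kappa\varsigma^2}{2}
+\frac{1}{\kappa(n-|\bfi|)}\left[\ln\binom n{|\bfi|}+\ln\frac1{\zeta(|\bfi|)P_M(\sigma)\delta}\right].
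\]
\end{theorem}

\subsection{Pick-To-Learn and other wrappers}

A \emph{wrapper} is a reconstruction function of the form
\[
\cR(S_\bfi,\sigma)=\Gamma\big(S_\bfi,\ \sigma,\ (A(U))_{U\subseteq S_\bfi}\big),
\]
where the map $\Gamma$ depends on neither $\cH$ nor $A$. It may retrain the learner on every subset of the compression set, evaluate the resulting models anywhere, and combine them in any way. We put no restriction on the rule that selects $\bfi$ and $\sigma$.

P2L uses the wrapper that returns $A(S_\bfi)$. Boosting uses a wrapper that returns a vote, and so does the following result.

\begin{theorem}[\citealp{my16}]\label{thm:my}
In binary classification, for any learner and any realizable dataset $S$, there is $S_\bfi\subseteq S$ of size $O(d\,2^d)$ such that a majority vote of predictors $A(U)$, with $U\subseteq S_\bfi$, fits $S$.
\end{theorem}

\section{A NEAR-OPTIMAL WRAPPER}\label{sec:main}

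Our first result replaces the exponential size of Theorem~\ref{thm:my} by a near-quadratic one when the learner is regularized. We sketch the argument here and prove it in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For any loss and tolerance, there is a wrapper with the following property. For any regularized learner $A$, any realizable dataset $S$ and any $\varepsilon\in(0,\frac12]$, there are a compression set and a message with
\[
|\bfi|=O\!\left(\frac{d^2}{\varepsilon}\log^6\frac d\varepsilon\right),\qquad
|\sigma|=O\!\left(\frac{d}{\varepsilon}\log^2\frac d\varepsilon\right),
\]
from which the wrapper reconstructs a distribution $Q$ on $\{A(U):U\subseteq S_\bfi\}$ such that
\[
\forall (x,y)\in S:\qquad \Prob_{h\sim Q}\big(\ell(h(x),y)>t\big)<\varepsilon .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We maintain a pool $T\subseteq S$ and a random pair $(U,h)$, where $U\subseteq T$, the predictor $h$ fits $U$, and each datapoint is rarely violated by $h$. The retrained model $A(U)$ belongs to the set of predictors that fit $U$ and do not come after $h$. We want to shrink this set to $\{h\}$. A potential measures how little these sets overlap for different pairs. It is at most $d\ln(|T|+1)$, and we choose the pool and the pair to maximize it, minus penalties for the size of the pool and for the violations.

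Following \citet{cai}, we then use a maximal lottery to move $h$ to an earlier predictor $g$. Linear programming duality gives weights on $S$ such that every predictor much earlier than $g$ violates a large weight of points that $g$ fits. It remains to exclude these predictors by adding a few such points to $U$. An $\varepsilon$-net would use about $d$ times more points than the penalty allows.

Instead, we choose the weights to minimize a slightly concave cost. If they had a large support, we could discard a random half of the points at one weight scale. If this does little damage, a small repair gives cheaper weights. Otherwise, some early predictors avoid the half that was kept, so they carry information about it, and moving to them raises the penalized potential. Both outcomes contradict our choices, so the support is small.
\end{proof}

The lottery step, its dual, and the final use of multiplicative weights come from \citet{cai}. Their potential is the entropy of a partition of $\cH$ by labelings of the pool. It is not available to a wrapper, because retraining can remove violations and thereby merge cells. The one-sided potential and the sparsification argument are what allow us to do without relabeling.

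For the usual losses on scalar predictions, $Q$ can be turned into a single predictor. The next corollary covers the squared, absolute, hinge and binary cross-entropy losses, as well as the zero-one loss on binary predictions.

\begin{corollary}\label{cor:certificate}
Suppose that predictions are real numbers and that $\{u:\ell(u,y)\le t\}$ is an interval for every $y$. For a regularized learner, take $\varepsilon=\frac12$ in Theorem~\ref{thm:main}, and let $\hat h(x)$ be the smallest median of $h(x)$ under $Q$. Then $\hat h$ is reconstructed from at most $k=O(d^2\log^6d)$ datapoints and fits all of $S$.

If moreover $n\ge2k$ and the sub-Gaussian assumption of Theorem~\ref{thm:bazinet} holds, then with probability at least $1-\delta$ over $S\sim\cD^n$, whenever $S$ is realizable,
\[
\cL_\cD(\hat h)\le t+O\!\left(\varsigma\sqrt{\frac{k\ln n+\ln(1/\delta)}{n}}\right).
\]
\end{corollary}

For the multi-class cross-entropy, one can instead average the predicted probabilities under $Q$. The loss is then at most $t+\ln\frac1{1-\varepsilon}$ on every datapoint. If $S$ is not realizable, Theorem~\ref{thm:main} applies to a largest realizable subset.

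\subsection{Optimality of the compression size}

We now show that the exponent $2$ cannot be improved, even for binary classification. Say that a realizable dataset $S$ \emph{defeats $k$ datapoints} for a learner $A$ if, for every $T\subseteq S$ with $|T|\le k$, a single point of $S$ is misclassified by all the predictors $A(U)$, $U\subseteq T$. No vote over these predictors can then fit $S$.

\begin{theorem}\label{thm:quadratic}
There is a constant $c>0$ such that, for every sufficiently large $d$, there are a finite binary class of VC dimension at most $d$, a regularized learner, and a dataset that defeats $c\,d^2/\log^2d$ datapoints.
\end{theorem}

Reweighting the retained points does not help. Let $\Omega$ be strictly increasing along $\prec$. Any minimizer of $\Omega(h)+\sum_{z\in T}w_z\mathbf 1[h\text{ violates }z]$, with $w_z\ge0$, equals $A(U)$ for the set $U$ of points of $T$ that it fits.

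The next result shows that regularization is necessary in Theorem~\ref{thm:main}, and that Theorem~\ref{thm:my} is optimal up to a factor $O(d)$.

\begin{theorem}\label{thm:exponential}
For every $d\ge2$, there are a finite binary class of VC dimension at most $d$, a learner, and a dataset that defeats $2^d-2$ datapoints.
\end{theorem}

Both lower bounds extend from votes to all wrappers, with messages of any fixed length.

\begin{corollary}\label{cor:wrappers}
For every sufficiently large $d$ and every $b$, there is a finite domain on which the following holds. For every wrapper, there are a binary class of VC dimension at most $d$, a regularized learner and a realizable dataset that the wrapper cannot fit from at most $c\,d^2/\log^2d$ datapoints and $b$ bits. If arbitrary learners are allowed, the same holds with $2^d-2$ datapoints.
\end{corollary}

The proofs of these three results are in Appendix~\ref{app:lower}.

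\section{CONCLUSION}

We determined the number of datapoints needed to compress a dataset by retraining a given learner. It is $d^2$ up to logarithmic factors for regularized learners, and $2^d$ up to a factor $O(d)$ for arbitrary ones. The upper bound holds for unbounded real-valued losses, and it gives risk certificates whose compression set does not grow with the dataset. The lower bounds apply to every selection heuristic.

A proof of the linear sample compression conjecture must therefore use more than the retraining of a given learner, for instance relabeled data or an order designed for the class. It would also be useful to find the compression set of Theorem~\ref{thm:main} with a selection rule as simple as that of P2L, and to reduce the number of retrained models in the vote.

\appendix

\section{THEORETICAL RESULTS FROM THE LITERATURE}

We use the minimax theorem, linear programming duality and the following three results.

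\begin{lemma}[\citealp{sauer}]\label{lem:sauer}
A family of sets of VC dimension at most $d$ has at most $(m+1)^d$ distinct intersections with a set of $m$ points.
\end{lemma}

\begin{lemma}[see \citealp{dl01}, Chapters 3 and 4]\label{lem:vc}
There is a universal constant $C_1$ with the following property. Let $\mathcal B$ be a family of subsets of a finite set, of VC dimension at most $d$, and let $\hat p$ be the empirical distribution of $N$ independent draws from a distribution $p$. Then $\E\max_{B\in\mathcal B}|\hat p(B)-p(B)|\le C_1\sqrt{d/N}$.
\end{lemma}

In a directed graph, a vertex $a$ \emph{dominates} a set $P$ if $a\to p$ for all $p\in P$.

\begin{theorem}[\citealp{anbalagan}]\label{thm:digraph}
For every $k$, there is a finite directed graph with no directed cycle of length at most $k$ in which every set of at most $k$ vertices is dominated by some vertex.
\end{theorem}

\section{PROOFS}\label{app:proofs}

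\subsection{Proof of the main result}\label{app:main}

Fix a realizable dataset $S$. We replace $\cH$ by the finite set $\{A(U):U\subseteq S\}$, which does not change $A$ on subsets of $S$. Let $V(h)\subseteq S$ be the set of points that $h$ violates. For $w\in\R_{\ge0}^S$ and $B\subseteq S$, write $w(B)=\sum_{z\in B}w_z$ and $|w|=w(S)$.

For $T\subseteq S$, let $\cH_T=\{A(U):U\subseteq T\}$. If $A(U)$ and $A(U')$ in $\cH_T$ violate the same points of $T$, then both fit $U$ and $U'$, so they are equal by minimality. Lemma~\ref{lem:sauer} gives
\begin{equation}\label{eq:count}
|\cH_T|\le(|T|+1)^d.
\end{equation}

For a universal constant $C$, we set
\[
L=\lceil C\ln(d/\varepsilon)\rceil,\quad \eta=\frac1L,\quad N=\lfloor e^L\rfloor,\quad
\lambda=\frac{16dL}{\varepsilon},\quad \beta=\frac{2^{-11}}{\lambda},\quad \alpha=\frac{2^{-10}\beta}{L^4}.
\]
The numbers $\lambda$, $1/\beta$ and $1/\alpha$ are polynomial in $L$ and in $d/\varepsilon\ge2$. We can therefore fix $C$ so that $L\ge2$ and
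\begin{equation}\label{eq:params}
C_1\sqrt{\frac dN}\le\frac1{512\lambda},\qquad \frac1\beta<2^L,\qquad \frac d\alpha<\frac{e^L-1}{L}.
\end{equation}

\paragraph{The potential.}
A \emph{pair over $T$} is $\omega=(U,h)$ with $U\subseteq T$ and $V(h)\cap U=\emptyset$. Its set of \emph{candidates} is
\[
\cF(\omega)=\{f\in\cH: f\preceq h,\ V(f)\cap U=\emptyset\}.
\]
It contains both $h$ and $A(U)$. For a random pair $\omega$ over $T$, define
\[
\Pi(\omega)=\inf_r\ \E\big[-\ln r(\cF(\omega))\big],\qquad
\err(\omega)=\max_{z\in S}\Prob(z\in V(h)),
\]
where $r$ ranges over the distributions on $\cH$. Both quantities depend only on the law of $\omega$. The first is a form of the entropy of \citet{korner}. Taking $r$ uniform on $\cH_T$ shows that $\Pi(\omega)\le d\ln(|T|+1)$. Gains of $\Pi$ add up in the following sense.

\begin{lemma}\label{lem:chain}
Let $\xi$ be a random variable with finitely many values that determines the pair $\omega$, and let $\omega'$ be a random pair with $\cF(\omega')\subseteq\cF(\omega)$. Suppose that $\E[-\ln r(\cF(\omega'))\mid\xi]\ge\gamma(\xi)$ for every value of $\xi$ and every distribution $r$ on $\cF(\omega)$. Then $\Pi(\omega')\ge\Pi(\omega)+\E\gamma(\xi)$.
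\end{lemma}

\begin{proof}
Take any $r$ for which $\E[-\ln r(\cF(\omega'))]$ is finite. We have
\[
-\ln r(\cF(\omega'))=-\ln r(\cF(\omega))-\ln r\big(\cF(\omega')\mid\cF(\omega)\big).
\]
The first term has expectation at least $\Pi(\omega)$. Given $\xi$, the second has expectation at least $\gamma(\xi)$.
\end{proof}

The \emph{score} of a pool $T$ and a random pair $\omega$ over $T$ is $\Pi(\omega)-\alpha|T|-\lambda\,\err(\omega)$. Scores are bounded above, and $T=\emptyset$ with $\omega=(\emptyset,A(S))$ has score $0$. For the rest of the proof, we fix $T$ and $\omega=(U,h)$ whose score is nonnegative and within $\frac1{32}$ of the supremum.

Then $\alpha|T|+\lambda\,\err(\omega)\le d\ln(|T|+1)$. The function $m/\ln(m+1)$ is increasing, so the last inequality of \eqref{eq:params} forces $\ln(|T|+1)\le L$. Hence
\begin{equation}\label{eq:size}
|T|\le dL/\alpha,\qquad \err(\omega)\le\varepsilon/16.
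\end{equation}
Moreover, for every $W\subseteq S$ and every random pair $\omega'$ over $T\cup W$,
\begin{equation}\label{eq:optimal}
\Pi(\omega')-\Pi(\omega)\le\alpha|W|+\lambda\big(\err(\omega')-\err(\omega)\big)+\tfrac1{32}.
\end{equation}

\paragraph{The lottery.}
This step adapts the maximal lottery of \citet{cai}. Consider families $\nu=(\nu_\omega)$, with one distribution $\nu_\omega$ on $\cF(\omega)$ for each value of $\omega$ of positive probability. Let $\mathcal K$ be the polytope of those families for which $f\sim\nu_\omega$ satisfies
\begin{equation}\label{eq:budget}
\Prob\big(z\in V(f)\setminus V(h)\big)\le\frac1{8\lambda}\qquad\text{for all }z\in S,
\end{equation}
the probability being over both $\omega$ and $f$. It contains the family that always picks $f=h$.

For $\nu,\nu'\in\mathcal K$, draw $\omega$, and then draw $f\sim\nu_\omega$ and $f'\sim\nu'_\omega$ independently. The payoff $\Prob(f'\prec f)+\frac12\Prob(f'=f)$ is bilinear, and exchanging $\nu$ and $\nu'$ turns it into one minus itself. The game thus has value $\frac12$. Let $\nu^*$ be an optimal choice of $\nu'$, and define the \emph{rank}
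\[
\rho_\omega(f)=\nu^*_\omega(\{f':f'\prec f\})+\tfrac12\nu^*_\omega(f)\in[0,1].
\]
The rank is nondecreasing in $f$, and $\nu^*$ minimizes $\E\rho_\omega(f)$ over $\mathcal K$, with minimum $\frac12$.

By linear programming duality, there is $u\in\R_{\ge0}^S$ such that $\nu^*$ minimizes
\[
\E\big[\rho_\omega(f)+u(V(f)\setminus V(h))\big]-\frac{|u|}{8\lambda}
\]
over all families, and the minimum is again $\frac12$. The choice $f=h$ gives $\frac12\le1-|u|/(8\lambda)$, so $|u|\le4\lambda$. Every $g$ in the support of $\nu^*_\omega$ minimizes the bracket over $\cF(\omega)$. Consequently, for all $f\in\cF(\omega)$,
\begin{equation}\label{eq:dual}
u(V(f)\setminus V(g))\ \ge\ u(V(f)\setminus V(h))-u(V(g)\setminus V(h))\ \ge\ \rho_\omega(g)-\rho_\omega(f).
\end{equation}

From now on, $g\sim\nu^*_\omega$ and $\xi=(\omega,g)$. By \eqref{eq:budget},
\begin{equation}\label{eq:gerr}
\Prob(z\in V(g))\le\err(\omega)+\frac1{8\lambda}\qquad\text{for all }z\in S.
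\end{equation}
Write $D_\xi(f)=V(f)\setminus V(g)$. Call $f\in\cF(\omega)$ a \emph{rival} of $\xi$ if $\rho_\omega(f)\le\rho_\omega(g)-\frac1{16}$. Any candidate that precedes a rival is a rival. For $w\in\R_{\ge0}^S$, let
\[
m_\xi(w)=\min\Big\{1,\ \min_{f\text{ rival of }\xi}w(D_\xi(f))\Big\},
\]
which equals $1$ if $\xi$ has no rival. By \eqref{eq:dual}, $m_\xi(16u)=1$ for every $\xi$.

\paragraph{Excluding the rivals with few points.}
Define
\[
\cost(w)=\sum_{z\in S}w_z^{1-\eta},\qquad \Phi(w)=\E\,m_\xi(w)-\beta\,\cost(w).
\]
The cost is subadditive. Any weight vector can be made cheap by sampling.

\begin{lemma}\label{lem:sample}
For every $v\in\R^S_{\ge0}$, there is a random $\hat v\in\R^S_{\ge0}$ with $\cost(\hat v)\le e|v|^{1-\eta}$ such that, for all $\xi$ and all $w\in\R^S_{\ge0}$,
\[
\E_{\hat v}\,m_\xi(w+\hat v)\ge m_\xi(w+v)-\frac{|v|}{512\lambda}.
\]
\end{lemma}

\begin{proof}
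Assume $v\ne0$, and let $\hat v$ be $|v|$ times the empirical distribution of $N$ draws from $v/|v|$. It has at most $N$ nonzero entries, so concavity gives $\cost(\hat v)\le N^\eta|v|^{1-\eta}\le e|v|^{1-\eta}$. For fixed $\xi$, the sets $D_\xi(f)$ form a family of VC dimension at most $d$. The claim follows from Lemma~\ref{lem:vc} and \eqref{eq:params}.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:sparse}
There is $W\subseteq S$ with $\alpha|W|\le\frac18$ such that, with probability at least $\frac34$ over $\xi$, the set $W$ meets $D_\xi(f)$ for every rival $f$ of $\xi$.
\end{lemma}

\begin{proof}
Truncating the entries of $w$ at $1$ leaves $m_\xi(w)$ unchanged and does not raise the cost. Thus $\Phi$ attains its maximum over $\R^S_{\ge0}$ at some $w\in[0,1]^S$. Let $W$ be the support of $w$.

Apply Lemma~\ref{lem:sample} to $v=16u$, for which $|v|\le64\lambda$. It gives $\Phi(w)\ge1-\frac18-64e\lambda\beta\ge\frac34$. Hence $m_\xi(w)>0$ with probability at least $\frac34$, which is the second claim. It remains to bound $|W|$, and we may assume $W\neq\emptyset$.

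\emph{Step 1: a large weight scale.} Setting a nonzero entry $w_z$ to zero lowers $\E m_\xi$ by at most $w_z$. Optimality gives $\beta w_z^{1-\eta}\le w_z$, so $w_z\ge\beta^L>2^{-L^2}$. There is therefore $s\in(0,1]$ such that
\[
I=\{z:s/2<w_z\le s\}\quad\text{has size}\quad |I|\ge|W|/L^2.
\]

\emph{Step 2: random halving.} Let $B$ be a uniformly random subset of $I$, independent of $\xi$. Let $w^B$ equal $(2+\eta)w$ on $B$, zero on $I\setminus B$, and $w$ elsewhere. Since $\frac12(2+\eta)^{1-\eta}\le e^{\eta/2-\eta\ln2}\le1-\eta/8$,
\begin{equation}\label{eq:saving}
\E\,\cost(w^B)\le\cost(w)-\frac{|I|\,s^{1-\eta}}{16L}.
\end{equation}
Put $\theta=1/(2Ls)$. For $z\in I$, the number $a=\theta w_z$ is at most $\eta/2$, so
\[
\E\,e^{\theta(w_z-w^B_z)}=e^{-\eta a/2}\cosh\big((1+\tfrac\eta2)a\big)\le e^{-\eta a/2+a^2}\le1 .
\]
By independence,
\begin{equation}\label{eq:mgf}
\E_B\,e^{\theta(w(D)-w^B(D))}\le1\qquad\text{for every fixed }D\subseteq S.
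\end{equation}

\emph{Step 3: rivals that benefit from the halving raise the potential.} As in \citet{sz20}, we measure the information that a predictor carries about a random half of the points. A \emph{rule} is a randomized way of choosing, given $(\xi,B)$, a predictor $f$ that is either $g$ or a rival of $\xi$. Define the \emph{shortfall}
\[
\Delta=\begin{cases}m_\xi(w)-w^B(D_\xi(f))&\text{if $f$ is a rival},\\ 0&\text{if }f=g,\end{cases}
\]
and the following random pair over $T\cup W$:
\[
\omega'=\big(U\cup(\operatorname{supp}(w^B)\setminus V(f)),\ f\big).
\]
We have $\cF(\omega')\subseteq\cF(\omega)$.

Suppose that $f$ is a rival, and let $f'\in\cF(\omega')$. Since $f'\preceq f$, it is a rival too, so $w(D_\xi(f'))\ge m_\xi(w)$. Every point of $\operatorname{supp}(w^B)$ violated by $f'$ is violated by $f$, so $w^B(D_\xi(f'))\le w^B(D_\xi(f))$. Therefore
\[
w(D_\xi(f'))-w^B(D_\xi(f'))\ge\Delta\qquad\text{for all }f'\in\cF(\omega').
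\]
It follows that, for any distribution $r$ on $\cF(\omega)$ and whether or not $f$ is a rival,
\[
r(\cF(\omega'))\,e^{\theta\Delta}\le1+\E_{f'\sim r}\,e^{\theta(w(D_\xi(f'))-w^B(D_\xi(f')))}.
\]
Given $\xi$, the right side has expectation at most $2$ by \eqref{eq:mgf}. Jensen's inequality gives
\[
\E[-\ln r(\cF(\omega'))\mid\xi]\ge\theta\,\E[\Delta\mid\xi]-\ln2,
\]
and Lemma~\ref{lem:chain} yields $\Pi(\omega')\ge\Pi(\omega)+\theta\,\E\Delta-\ln2$.

By \eqref{eq:gerr}, we also have $\err(\omega')\le\err(\omega)+\frac1{8\lambda}+\max_z\Prob(z\in D_\xi(f))$. Insert both estimates in \eqref{eq:optimal}. As $\ln2+\frac18+\frac1{32}\le1$, every rule satisfies
\begin{equation}\label{eq:rules}
\theta\,\E\Delta-\lambda\max_{z\in S}\Prob(z\in D_\xi(f))\le1+\alpha|W| .
\end{equation}

\emph{Step 4: repair.} The expression $\theta\,\E\Delta-\lambda\,\E\,q(D_\xi(f))$ is bilinear in the rule and in a distribution $q$ on $S$. By \eqref{eq:rules} and the minimax theorem, a single $q$ makes it at most $1+\alpha|W|$ for all rules. Let $v=(\lambda/\theta)q$, so that $|v|=2\lambda Ls$.

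Consider the rule that maximizes $\Delta-v(D_\xi(f))$ for each $(\xi,B)$. This maximum is at least $0$, by the choice $f=g$. It is also at least $m_\xi(w)-(w^B+v)(D_\xi(f))$ for every rival $f$. Hence it is at least $m_\xi(w)-m_\xi(w^B+v)$, and
\[
\E\,m_\xi(w^B+v)\ge\E\,m_\xi(w)-\frac{1+\alpha|W|}{\theta}.
\]
Replace $v$ by the vector $\hat v$ of Lemma~\ref{lem:sample}, drawn independently. This loses at most a further $1/\theta$, and $\cost(\hat v)\le2e\lambda Ls^{1-\eta}$. With \eqref{eq:saving} and the optimality of $w$, we obtain
\[
0\ \ge\ \E\,\Phi(w^B+\hat v)-\Phi(w)\ \ge\ -2Ls\,(2+\alpha|W|)+\beta s^{1-\eta}\left(\frac{|I|}{16L}-2e\lambda L\right).
\]
Since $s\le s^{1-\eta}$ and $e\beta\lambda\le1$, this gives $\beta|I|\le32L^2(3+\alpha|W|)$. Hence
\[
\alpha|W|\le\alpha L^2|I|\le\tfrac1{32}\,(3+\alpha|W|),
\]
so $\alpha|W|\le\frac3{31}<\frac18$.
\end{proof}

\paragraph{Retraining recovers $g$.}
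Take $W$ from Lemma~\ref{lem:sparse}, and set
\[
U^+=U\cup(W\setminus V(g)),\qquad \omega^+=(U^+,g).
\]
Then $\cF(\omega^+)\subseteq\cF(\omega)$. Call $\xi$ \emph{cleared} if $\cF(\omega^+)$ contains no rival of $\xi$. This has probability at least $\frac34$. Call $\xi$ \emph{heavy} if $\nu^*_\omega(g)\ge\frac18$, and \emph{light} otherwise.

\begin{lemma}\label{lem:pool}
There is a distribution $Q_0$ on $\cH_{T\cup W}$ such that $\Prob_{f\sim Q_0}(z\in V(f))\le\varepsilon/2$ for all $z\in S$.
\end{lemma}

\begin{proof}
Let $G$ be the event that $\xi$ is light and cleared. Fix $\omega$ and $f\in\cF(\omega)$. If $G$ holds and $f\in\cF(\omega^+)$, then
\[
\rho_\omega(f)\le\rho_\omega(g)<\rho_\omega(f)+\tfrac1{16}.
\]
The intervals with center $\rho_\omega(g)$ and length $\nu^*_\omega(g)$ have disjoint interiors for different $g$. For the light $g$ above, they all lie in one interval of length $\frac3{16}$. Thus $\Prob(G\text{ and }f\in\cF(\omega^+)\mid\omega)\le\frac3{16}$. For any distribution $r$ on $\cF(\omega)$, we deduce
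\[
\E[-\ln r(\cF(\omega^+))\mid\omega]\ \ge\ \E[1-r(\cF(\omega^+))\mid\omega]\ \ge\ \Prob(G\mid\omega)-\tfrac3{16}.
\]
Apply Lemma~\ref{lem:chain}, conditioning on $\omega$ alone, and then \eqref{eq:optimal} and \eqref{eq:gerr}. We get $\Prob(G)-\frac3{16}\le\frac18+\frac18+\frac1{32}$, so $\Prob(G)<\frac12$. Hence $\xi$ is heavy and cleared with probability at least $\frac14$.

If $\xi$ is heavy, every $f\in\cF(\omega)$ with $f\prec g$ has $\rho_\omega(f)\le\rho_\omega(g)-\frac12\nu^*_\omega(g)$, and is a rival. If $\xi$ is also cleared, then $\cF(\omega^+)=\{g\}$, which means that $g=A(U^+)\in\cH_{T\cup W}$.

Let $Q_0$ be the law of $g$ given that $\xi$ is heavy and cleared. By \eqref{eq:size} and \eqref{eq:gerr}, it violates each point with probability at most $4(\frac\varepsilon{16}+\frac1{8\lambda})\le\frac\varepsilon2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pool $T^+=T\cup W$ has size at most $(dL+1)/\alpha=O(d^2L^6/\varepsilon)$. It remains to transmit suitable weights on $\cH_{T^+}$. Like \citet{cai}, we use multiplicative updates \citep{lw94}.

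Give weight $1$ to each predictor of $\cH_{T^+}$. As long as some $z\in S$ is violated by at least an $\varepsilon$ fraction of the total weight, record $z$ and halve the weights of the predictors that violate it. After $J$ steps, the total weight is at most $|\cH_{T^+}|e^{-\varepsilon J/2}$. By Lemma~\ref{lem:pool} and averaging, some predictor violates at most $\varepsilon J/2$ of the recorded points, counted with repetition. Its weight is at least $2^{-\varepsilon J/2}$. By \eqref{eq:count}, the procedure stops after
\[
J\le\frac{7\ln|\cH_{T^+}|}{\varepsilon}=O(dL/\varepsilon)
\]
steps. The normalized final weights form the required distribution $Q$.

The compression set consists of $T^+$ and the recorded points. For each step, the message gives the position of the recorded point in the compression set, and one bit that tells whether it belongs to $T^+$. This takes $O(JL)$ bits. The wrapper recovers $T^+$, obtains $\cH_{T^+}$ by retraining on its subsets, and repeats the updates. It uses nothing else about $\cH$ or $A$.
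\end{proof}

\subsection{Corollary to the main result}

\begin{proof}[Proof of Corollary~\ref{cor:certificate}]
Let $(x,y)\in S$. Under $Q$, the prediction $h(x)$ lies in the interval $\{u:\ell(u,y)\le t\}$ with probability more than $\frac12$. This interval therefore contains every median, and $\hat h$ fits $(x,y)$.

In Theorem~\ref{thm:bazinet}, let $P_M$ be uniform on the strings of at most the length allowed by Theorem~\ref{thm:main}. For $|\bfi|\le k$, the bracket is at most a data-independent number $K=O(k\ln n+\ln(1/\delta))$. We also have $n-|\bfi|\ge n/2$ and $\widehat\cL_{S_{\bfi^c}}(\hat h)\le t$. Choosing $\kappa=2\sqrt{K/n}/\varsigma$ gives $\cL_\cD(\hat h)\le t+2\varsigma\sqrt{K/n}$.
\end{proof}

\subsection{Lower bounds}\label{app:lower}

In both constructions, an input is a pair $(a,P)$, where $a$ is a vertex of a directed graph and $P$ is a small set of vertices that $a$ dominates. We call $a$ the \emph{name} of the input. The dataset consists of all inputs, labeled $1$, and the class contains the constant function $1$. Given a pool $T$, the misclassified input is one whose set $P$ contains all the names in $T$.

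\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Let $k\ge25$ and $r=\lceil4\sqrt k\rceil$.

\emph{The graph.} There is a tournament on $8^k$ vertices in which every set of $k$ vertices is dominated. Indeed, as in \citet{erdos}, a random tournament fails with probability at most $8^{k^2}(1-2^{-k})^{8^k-k}<1$.

A \emph{ranking} $\pi$ is a bijection from the vertices to $\{1,\dots,8^k\}$. A \emph{descending chain} for $\pi$ is a sequence $b_1,\dots,b_j$ with $\pi(b_1)>\dots>\pi(b_j)$ and $b_{i'}\to b_i$ whenever $i<i'$. Call $\pi$ \emph{bad} for a set $P$ of $k$ vertices if $P$ contains a descending chain of length $r$, and \emph{good} for $P$ otherwise.

A set of $r$ vertices has at most one ordering that satisfies the condition on edges. The usual count of monotone subsequences then shows that a random ranking is bad for $P$ with probability at most
\[
\binom kr\frac1{r!}\le\left(\frac{e^2k}{r^2}\right)^r\le2^{-r}.
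\]
Draw $2k^3$ independent rankings. The probability that $k^2$ of them are bad for a common set $P$ is at most
\[
8^{k^2}(2k^3)^{k^2}2^{-rk^2}=(16k^3\,2^{-r})^{k^2}<1.
\]
We can thus fix rankings $\pi_1,\dots,\pi_{2k^3}$ of which fewer than $k^2$ are bad for each $P$.

\emph{The class and the learner.} Let $\cX=\{(a,P):|P|=k,\ a\text{ dominates }P\}$. A \emph{code} is a tuple $(v;b_1,\dots,b_j)$ with $1\le v\le2k^3$, $0\le j<r$ and $\pi_v(b_1)>\dots>\pi_v(b_j)$. Its predictor outputs $1$ on $(a,P)$ exactly when the following three conditions hold:
\begin{enumerate}
\item $\pi_v$ is good for $P$;
\item some $b_i$ lies outside $P$;
\item for the first such $i$, we have $\pi_v(a)\le\pi_v(b_i)$.
\end{enumerate}
The class $\cH$ consists of these predictors and the constant $1$. Order the codes by $v$, and then lexicographically by $(\pi_v(b_1),\dots,\pi_v(b_j))$, with a prefix before its extensions. Order the predictors by their first code, and put the constant $1$ last. Let $A$ be the regularized learner of this order.

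\emph{The VC dimension.} Consider $m\le k$ inputs. The outputs of a code on them are determined by $v$, by $j$, and by two subsets for each $b_i$. The first consists of the inputs with $b_i\in P$, and has at most $mk+1$ possible values. The second consists of the inputs with $\pi_v(a)\le\pi_v(b_i)$, and has at most $m+1$ possible values once $v$ is fixed. The number of patterns is therefore at most
\[
1+2k^3r\big((mk+1)(m+1)\big)^r\le k^{5r}.
\]
Whenever $5r\log_2k<k$, the VC dimension is thus at most $5r\log_2k=O(\sqrt k\log k)$. For a small enough constant $c$ and all large $d$, the choice $k=\lfloor c\,d^2/\log^2d\rfloor$ makes it at most $d$.

\emph{The greedy code.} Let $T\subseteq\cX$ have at most $k$ elements. Choose a set $P^*$ of $k$ vertices that contains their names, and a vertex $a^*$ that dominates $P^*$. Let $x^*=(a^*,P^*)$ and $U\subseteq T$.

Suppose that $\pi_v$ is good for $P^*$ and for the set $P$ of every input in $U$. Start with $U_0=U$. While $U_{i-1}\ne\emptyset$, let $b_i$ be the name in $U_{i-1}$ with the largest value of $\pi_v$, and set
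\[
U_i=\{(a,P)\in U_{i-1}:b_i\in P\}.
\]
Every name $a$ in $U_i$ dominates $\{b_1,\dots,b_i\}$. In particular $a\ne b_i$, so $\pi_v(a)<\pi_v(b_i)$. The sequence $b_1,\dots,b_j$ is thus a descending chain in $P^*$. Hence $j<r$, and $(v;b_1,\dots,b_j)$ is a code.

This code fits $U$. Indeed, for $(a,P)\in U_{i-1}\setminus U_i$, the first entry outside $P$ is $b_i$, and $\pi_v(a)\le\pi_v(b_i)$.

It is also the first code with index $v$ that fits $U$. Let $(v;b'_1,b'_2,\dots)$ fit $U$ and begin with $b_1,\dots,b_{i-1}$, where $i\le j$. Some input $(b_i,P)$ belongs to $U_{i-1}$, and its set $P$ contains $b_1,\dots,b_{i-1}$. To fit this input, the code needs an entry $b'_{i'}$ with $i'\ge i$ and $\pi_v(b'_{i'})\ge\pi_v(b_i)$. Therefore $b'_i$ exists and $\pi_v(b'_i)\ge\pi_v(b_i)$.

\emph{Every retrained model misclassifies $x^*$.} Fewer than $(k+1)k^2\le2k^3$ rankings are bad for $P^*$ or for some input of $U$. By the greedy construction, some code fits $U$. Let $v$ be the index of the first such code, which defines $A(U)$. By condition~1, $\pi_v$ is good for every input of $U$.

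If $\pi_v$ is bad for $P^*$, then $A(U)(x^*)=0$ by condition~1. Otherwise, the first code is the greedy one. All its entries lie in $P^*$, so $A(U)(x^*)=0$ by condition~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponential}]
Let $k=2^d-2$, take the graph of Theorem~\ref{thm:digraph}, and let $\cX=\{(a,P):|P|\le k,\ a\text{ dominates }P\}$. The class consists of the two constants and, for each vertex $b$, the predictor
\[
h_b(a,P)=\mathbf 1[b\notin P].
\]
At most $k+1$ predictors vanish at any given input. Shattering $m$ inputs requires $2^{m-1}\le k+1<2^d$, so the VC dimension is at most $d$.

Let $A(\emptyset)$ be the constant $0$. If $U$ is a nonempty set of at most $k$ inputs labeled $1$, its names induce an acyclic graph. Some name $b$ in $U$ therefore receives no edge from a name in $U$. No input $(a,P)$ of $U$ has $b\in P$, so $h_b$ fits $U$, and we set $A(U)=h_b$. On all other realizable datasets, $A$ returns any fitting predictor.

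Given $T$ with $|T|\le k$, let $P^*$ be its set of names and let $a^*$ dominate $P^*$. Every $A(U)$ with $U\subseteq T$ vanishes at $(a^*,P^*)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wrappers}]
Take $\cX$, $\cH$, $A$ and $k$ from either construction. We use the domain $\cX'=\cX\times\{1,\dots,M\}$. For a labeling $y:\cX'\to\{0,1\}$, let $S_y$ be the whole domain labeled by $y$, and define
\[
\cH_y=\{h^y:h\in\cH\},\qquad h^y(x,i)=y(x,i)\,h(x).
\]
A set shattered by $\cH_y$ has distinct first coordinates, and these are shattered by $\cH$. Thus $\cH_y$ has VC dimension at most $d$. The dataset $S_y$ is realizable because $\cH$ contains the constant $1$.

For $U\subseteq S_y$, let $U'\subseteq\cX$ be the set of first coordinates of the points of $U$ labeled $1$. Then $h^y$ fits $U$ if and only if $h$ fits $U'$. Hence there is a learner $A_y$ for $\cH_y$ with $A_y(U)=A(U')^y$ on the subsets of $S_y$. If $A$ is regularized, we obtain a regularized $A_y$ by ordering the members of $\cH_y$ by their first preimage in $\cH$.

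Now draw $y$ uniformly at random. Fix at most $k$ elements of $\cX'$ and a message. Let $T\subseteq\cX$ be the set of their first coordinates, and let $x^*$ be an input at which all $A(U)$, $U\subseteq T$, vanish. We have $x^*\notin T$, since $A(\{x^*\})$ fits $x^*$. Every retrained model vanishes on the $M$ copies of $x^*$, so everything the wrapper receives is independent of their labels. Its output therefore fits $S_y$ with probability at most $2^{-M}$.

There are at most $(M|\cX|+1)^k\,2^{b+1}$ choices of compression set and message, which is less than $2^M$ for large $M$. By the union bound, all of them fail for some $y$.
\end{proof}

\end{document}
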